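\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate,geometry}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\scL}{\mathscr{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rad}{rad}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The number of gradient evaluations in nonconvex optimization with H\"older continuous Hessian and bounded level set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many gradients are needed to find a point with gradient norm at most $\epsilon$ when the Hessian is $\nu$-H\"older continuous on a bounded convex neighborhood of a level set. The Newton-CG methods of He, Huang and Lu use $\cO(\epsilon^{-(2+\nu)/(1+\nu)})$ gradients and $\tO(\epsilon^{-(4+3\nu)/(2+2\nu)})$ Hessian-vector products. We keep this budget of products, take the problem constants to be fixed and known, and determine the least number of gradients, in the worst case over the dimension. For randomized methods the answer jumps at $\nu_*=(\sqrt{17}-1)/4\approx0.78$. A single gradient suffices if $\nu\ge\nu_*$. If $\nu<\nu_*$, the least number is $\widetilde\Theta(\epsilon^{-(4+\nu-2\nu^2)/(2+2\nu)})$, which exceeds $1/\epsilon$. For deterministic methods it is $\widetilde\Theta(\epsilon^{-(4+2\nu-\nu^2)/(2+2\nu)})$ for every $\nu\in[0,1]$. The upper bounds are attained by a Newton-CG method that integrates the Hessian. The lower bounds hold in sufficiently high dimension for arbitrary methods, even if each product is replaced by a function value and a full Hessian. They come from a family of hard functions whose level sets stay in a fixed ball as $\epsilon\to0$.
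\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\bR^n} f(x),
\end{equation}
where $f$ may be nonconvex and $\nabla^2f$ is H\"older continuous, with exponent $\nu$ and modulus $H_\nu$, on a bounded convex neighborhood of a level set (see Assumption~\ref{asp}). We seek an $\epsilon$-first-order stationary point (FOSP), that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Our aim is to find out how far the number of gradient evaluations in Newton-conjugate gradient (Newton-CG) methods for \eqref{prob} can be reduced.

Let $\Delta$ bound the initial optimality gap, and put
\begin{equation}\label{rK}
r:=(\epsilon/H_\nu)^{1/(1+\nu)},\qquad K:=\Delta/(\epsilon r)=\Delta H_\nu^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)}.
\end{equation}
Regularized Newton methods find an $\epsilon$-FOSP in $\cO(K)$ iterations \cite{GN}, and this order is optimal in a large class of second-order methods \cite{CGT}. He, Huang and Lu \cite{HHL} reached the same iteration complexity with two Newton-CG methods based on the capped CG method of \cite{RNW}, one of them parameter-free; see \cite{ZZH} for later adaptive variants. For fixed problem constants, the operation complexity in \cite{HHL} is
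\begin{equation}\label{Neps}
\tO(N_\epsilon),\qquad N_\epsilon:=\epsilon^{-(4+3\nu)/(2+2\nu)},
\end{equation}
uniformly in $n$. This count lumps together Hessian-vector products and gradient evaluations, and $\cO(K)$ of the operations are gradient evaluations.

Lower bounds are available for the total count. For $\nu=1$, Zhou \cite{Zhou} showed that deterministic first-order methods need order $\epsilon^{-7/4}$ gradients, and Zhang et al.\ \cite{Zhang} extended this to randomized methods. Separate budgets have been studied when Hessians are scarce and gradients are plentiful: upper bounds appear in \cite{ABSZ,DCJ} and matching lower bounds in \cite{Wu}. These results do not address scarce gradients. Indeed, in the lower bounds of \cite{CDHS,SB,Wu} every call that returns a Hessian also returns the gradient. Yet gradient differences are integrals of Hessian-vector products, a fact used for variance reduction by Arjevani et al.\ \cite{ACDFSS}. Hence the $\cO(K)$ gradients of \cite{HHL} need not all be evaluated.

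The boundedness and convexity assumed in \cite{HHL} turn out to be decisive for this question. Let $D$ be the radius of the neighborhood. The iterates may travel a distance of order $\Delta/\epsilon$, but each of them is joined to the starting point by a segment of length at most $D$, along which the Hessian can be integrated. The usual hard functions cannot capture this effect. A chain of $K$ orthogonal moves of length $r$, as in \cite{CDHS}, has diameter of order $r\sqrt K$, which is unbounded as $\epsilon\to0$ if $\nu>0$.

To describe our results, let $\beta=\nu$ for deterministic methods and $\beta=1+2\nu$ for randomized methods. For an integer $G\ge1$, let
\begin{equation}\label{Lambda}
\Lambda:=\min\{K/G,\ D/r\}.
\end{equation}
We make three contributions.
\begin{itemize}
\item For $\beta>0$ and $\Lambda\ge1$, we give a Newton-CG method that, knowing the problem constants, uses at most $G$ gradients. It needs $\tO(K\Lambda^{1/\beta})$ Hessian-vector products in addition to those of capped CG (Theorem~\ref{thm:upper}).

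\item We prove that every method with $G$ gradients needs $\Omega(K\Lambda^{1/\beta})$ further calls, even if each of them returns a function value and a full Hessian (Theorem~\ref{thm:lower}). This holds in sufficiently high dimension, provided that $\Delta\le H_\nu D^{2+\nu}$, the allowed Hessian norm is at least $H_\nu D^\nu$, and $\Lambda$ exceeds an absolute constant. We know of no earlier lower bound of this kind.

\item For arbitrary fixed problem constants and the budget \eqref{Neps}, we determine up to logarithmic factors the least number of gradients that suffices in all dimensions (Theorem~\ref{thm:threshold}). It is polynomially smaller than $K$ for each $\nu>0$. For randomized methods it falls from more than $1/\epsilon$ to one at $\nu=(\sqrt{17}-1)/4$.
\end{itemize}
These are statements about information. They imply a saving in time only when a gradient is much harder to obtain than a Hessian-vector product, which is not the case under automatic differentiation.

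Several ingredients are borrowed. Updating a gradient estimate by Hessian-vector products follows \cite{ACDFSS}, and sampling a derivative at a random point of a step is used, for example, in \cite{CMO}. The two values of $\beta$ reflect the classical deterministic and randomized quadrature rates for H\"older functions \cite{Novak}. Related gaps between deterministic and randomized methods are known for univariate problems without function values \cite{CBS,ZS}. We hide directions by the resisting oracle of \cite{NY} and by random embedding as in \cite{CDHS,WS}. The multiscale arrangement that bounds our level sets is inspired by Whitney's example \cite{Whitney}; other recursive hard functions are built in \cite{SB,Wu} to keep the dimension small.

Section~\ref{sec:not} fixes the function class and the oracle model. Section~\ref{sec:upper} presents the method, and Section~\ref{sec:lower} presents the lower bound and its consequences. All proofs are collected in Section~\ref{sec:proof}.

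\section{Notation and assumptions}\label{sec:not}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms that it induces. For a scalar-, vector- or matrix-valued map $X$, we write $\|X\|_\infty=\sup_x\|X(x)\|$ and $[X]_\nu=\sup_{x\ne y}\|X(x)-X(y)\|/\|x-y\|^\nu$. We set $s_+=\max\{s,0\}$ and $\sgn(0)=1$. A tilde on $\cO$, $\Omega$ or $\Theta$ hides logarithmic factors, and hidden constants may depend on $\nu$. The starting point is $x^0=0$.

The following is \cite[Assumption~1]{HHL}, with names given to the constants whose existence it implies.

\begin{assumption}\label{asp}
The function $f:\bR^n\to\bR$ is twice continuously differentiable, $\nu\in[0,1]$, and $H_\nu,U_H,\Delta,D>0$.
\begin{enumerate}[{\rm (a)}]
\item The level set $\scL:=\{x:f(x)\le f(x^0)\}$ lies in a convex open set $\mathcal C\subseteq\{x:\|x\|\le D\}$.
\item $\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu$ for all $x,y\in\mathcal C$.
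\item $f(x^0)-\inf f\le\Delta$, and $\|\nabla^2f(x)\|\le U_H$ for all $x\in\scL$.
\end{enumerate}
\end{assumption}

A method knows $n$, $\epsilon$ and the constants above, and it learns about $f$ through two kinds of calls. A \emph{gradient call} at $x$ returns $\nabla f(x)$. A \emph{curvature call} at $x$ returns $f(x)$ and $\nabla^2f(x)$. The points of the calls and the output may be arbitrary measurable functions of the previous answers and, for a randomized method, of a random seed.

A \emph{$(G,N)$-method in dimension $n$} makes at most $G$ gradient calls and $N$ curvature calls, whatever the answers are, and it outputs an $\epsilon$-FOSP of every $f:\bR^n\to\bR$ satisfying Assumption~\ref{asp}. A randomized method has to do so with probability at least $2/3$ for each $f$. One curvature call supplies a function value or a Hessian-vector product, so lower bounds on $N$ apply to these operations as well. Throughout, $r$, $K$ and $\Lambda$ are given by \eqref{rK} and \eqref{Lambda}, and
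\[
\beta:=\nu\ \text{ in the deterministic case},\qquad \beta:=1+2\nu\ \text{ in the randomized case}.
\]

\section{A Newton-CG method with few gradient evaluations}\label{sec:upper}
In this section we describe a Newton-CG method that respects a prescribed budget of $G$ gradients. Assume that $\beta>0$ and $\Lambda\ge1$, let $\delta\in(0,1)$, and set
\begin{equation}\label{params}
\lambda=\frac{2\epsilon}{r},\quad \rho=\frac r8,\quad \overline K=\lfloor256K\rfloor+1,\quad P=\lceil257\Lambda\rceil,\quad q=\big\lceil(10^4\chi\Lambda)^{1/\beta}\big\rceil,
\end{equation}
where $\chi=1$ in the deterministic case and $\chi=\ln(2\overline K/\delta)$ in the randomized case. The damping parameter $\lambda$ is that of \cite[Algorithm~1]{HHL}.

To estimate $\nabla f(y)-\nabla f(x)$, we cut the segment $[x,y]$ into $m=\lceil q\|y-x\|/\rho\rceil$ equal cells and form
\begin{equation}\label{quad}
\mathcal I(x,y):=\sum_{j=1}^m\nabla^2f\big(x+(j-1+\xi_j)v\big)v,\qquad v=(y-x)/m,
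\end{equation}
with $\mathcal I(x,x)=0$. In the deterministic case $\xi_j=0$. In the randomized case the $\xi_j$ are fresh independent uniform variables on $[0,1]$.

Algorithm~\ref{alg} carries its gradient estimate along each step by \eqref{quad} and renews it every $P$ iterations. If the budget allows, the renewal is a gradient evaluation. Otherwise it is an integration along the segment from $x^0$. The search direction comes from the capped CG method, which returns either an approximate solution (SOL) of the damped Newton system or a direction of negative curvature (NC); see Appendix~\ref{app}.

\begin{algorithm}[ht]
{\small
\caption{A Newton-CG method with at most $G$ gradient evaluations}\label{alg}
\begin{algorithmic}
\State {\bf input}: tolerance $\epsilon$, budget $G$, and the parameters in \eqref{params};
\For{$k=0,1,\ldots,\overline K-1$}
\If{$k=0$, or both $P$ divides $k$ and $K/G\le D/r$}
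\State Set $g^k=\nabla f(x^k)$;
\ElsIf{$P$ divides $k$}
\State Set $g^k=g^0+\mathcal I(x^0,x^k)$;
\Else
\State Set $g^k=g^{k-1}+\mathcal I(x^{k-1},x^k)$;
\EndIf
\State {\bf if} $g^k=0$ {\bf then} output $x^k$ and stop;
\State Apply capped CG with accuracy parameter $1/2$ to $(\nabla^2f(x^k)+2\lambda I)d=-g^k$, obtaining $d$ and its type;
\State {\bf if} the type is SOL and $\|d\|\le\rho$ {\bf then} output $x^k+d$ and stop;
\State Set $x^{k+1}=x^k-\sgn(d^Tg^k)\,\rho\,d/\|d\|$;
\EndFor
\end{algorithmic}}
\end{algorithm}

The complexity of Algorithm~\ref{alg} is given by the next theorem, which is proved in Section~\ref{sub:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asp} holds, $\beta>0$, and the integer $G\ge1$ is such that $\Lambda\ge1$. Then Algorithm~\ref{alg} evaluates at most $G$ gradients and no function values. Both statements below hold surely in the deterministic case, and jointly with probability at least $1-\delta$ in the randomized case.
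\begin{enumerate}[{\rm (i)}]
\item {\bf (iteration complexity)} The algorithm outputs an $\epsilon$-FOSP within $\overline K=\cO(K)$ iterations.
\item {\bf (operation complexity)} It spends at most $2\overline Kq=\cO(K(\chi\Lambda)^{1/\beta})$ Hessian-vector products on \eqref{quad}, and
\[
\tO\Big(K\min\big\{n,\ 1+U_H^{1/2}/(H_\nu\epsilon^\nu)^{1/(2+2\nu)}\big\}\Big)
\]
Hessian-vector products on capped CG.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:upper}
All products in one run of capped CG involve the same Hessian, so they cost one curvature call. Taking $\delta=1/3$ and stopping the algorithm when its budget runs out, we obtain a $(G,3\overline Kq)$-method in every dimension.
\end{remark}

\section{A lower complexity bound for problem~\eqref{prob}}\label{sec:lower}
We now show that the trade-off in Remark~\ref{rem:upper} is optimal up to a logarithmic factor. The following theorem is our main result; its proof occupies Section~\ref{sub:lower}.

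\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $\nu\in[0,1]$, suppose that
\begin{equation}\label{regime}
\Delta\le H_\nu D^{2+\nu},\qquad H_\nu D^\nu\le U_H,
\end{equation}
and let $G\ge1$ and $N\ge0$ be integers with $c\Lambda\ge1$. If $\beta=0$, or if $\beta>0$ and
\[
N\le cK(c\Lambda)^{1/\beta},
\]
then for all sufficiently large $n$ there is no $(G,N)$-method in dimension $n$ of the corresponding kind (deterministic for $\beta=\nu$, randomized for $\beta=1+2\nu$).
\end{theorem}

\begin{remark}
\begin{enumerate}[{\rm (i)}]
\item Let \eqref{regime} hold, $c\Lambda\ge1$ and $\beta>0$. By Theorem~\ref{thm:lower} and Remark~\ref{rem:upper}, the least $N$ that suffices in all dimensions is
\[
\Theta\big(K\min\{K/G,D/r\}^{1/\nu}\big)\qquad\text{and}\qquad\widetilde\Theta\big(K\min\{K/G,D/r\}^{1/(1+2\nu)}\big)
\]
for deterministic and randomized methods, respectively.
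\item These orders do not depend on $G$ in the range $1\le G\le\Delta/(\epsilon D)$. Thus $\Delta/(\epsilon D)$ gradients are essentially no more useful than one. For fixed problem constants, the orders in this range are $\epsilon^{-(1+\nu)/\nu}$ and $\epsilon^{-(3+2\nu)/(1+2\nu)}$. For $\nu=1$ they are $\epsilon^{-2}$ and $\epsilon^{-5/3}$.
\item Some restriction on $n$ is unavoidable, since $n+1$ function values determine a gradient to any desired accuracy. We have not tried to minimize the dimension.
\end{enumerate}
\end{remark}

Our last theorem specializes these bounds to the operation complexity \eqref{Neps} of \cite{HHL}. It does not require \eqref{regime}, and it is also proved in Section~\ref{sub:lower}.

\begin{theorem}\label{thm:threshold}
Fix $\nu\in[0,1]$, $\delta\in(0,1)$ and any positive $H_\nu,U_H,\Delta,D$ in Assumption~\ref{asp}, and let $\epsilon\to0$.
\begin{enumerate}[{\rm (i)}]
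\item {\bf (one gradient)} Let $\beta\nu\ge2$; equivalently, the method is randomized and $\nu\ge(\sqrt{17}-1)/4$. In every dimension, Algorithm~\ref{alg} with $G=1$ finds an $\epsilon$-FOSP using $\tO(N_\epsilon)$ Hessian-vector products, with probability at least $1-\delta$.
\item {\bf (more than $1/\epsilon$ gradients)} Let $\beta\nu<2$, and put
\[
G_\epsilon:=\epsilon^{-1-(2-\beta\nu)/(2+2\nu)}.
\]
In every dimension, $\cO(G_\epsilon)$ gradients and $\tO(N_\epsilon)$ Hessian-vector products suffice to find an $\epsilon$-FOSP (with probability at least $1-\delta$ in the randomized case). Conversely, if $N=\tO(N_\epsilon)$ and a $(G,N)$-method exists in every dimension, then $G=\widetilde\Omega(G_\epsilon)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the exponents for the four values of $\nu$ that occur in the experiments of \cite{HHL}.

\begin{table}[ht]
\centering
\begin{tabular}{l||cccc}
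\hline
$\nu$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
Budget of Hessian-vector products & $19/10$ & $11/6$ & $25/14$ & $7/4$\\
Gradients in the bounds of \cite{HHL} & $9/5$ & $5/3$ & $11/7$ & $3/2$\\
Least number of gradients, deterministic & $71/40$ & $19/12$ & $79/56$ & $5/4$\\
Least number of gradients, randomized & $33/20$ & $4/3$ & $29/28$ & $0$\\ \hline
\end{tabular}
\caption{Exponents of $1/\epsilon$ for fixed problem constants, in the worst case over the dimension}\label{tab}
\end{table}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main result in Section~\ref{sec:upper}}\label{sub:upper}
We start with the effect of one iteration when the gradient estimate is accurate.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{asp} hold. Suppose that Algorithm~\ref{alg} reaches iteration $k$ with $f(x^k)\le f(x^0)-k\epsilon r/256$ and $\|g^k-\nabla f(x^k)\|\le\epsilon/32$. Then either it outputs an $\epsilon$-FOSP in this iteration, or $f(x^{k+1})\le f(x^k)-\epsilon r/256$.
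\end{lemma}

\begin{proof}
The case $g^k=0$ is clear. Otherwise, put $H=\nabla^2f(x^k)$ and $e=g^k-\nabla f(x^k)$. Let $s$ be the step from $x^k$ to the output or to $x^{k+1}$, so that $\|s\|\le\rho$. From \eqref{rK} and \eqref{params},
\[
\lambda\rho=\epsilon/4,\qquad H_\nu\rho^\nu\le\lambda/2,\qquad\|e\|\le\lambda\rho/8,\qquad\lambda\rho^2/8=\epsilon r/256.
\]
We claim that
\begin{equation}\label{model}
t\,s^Tg^k+\tfrac12t^2s^THs\le-\tfrac12\lambda t^2\|s\|^2,\qquad t\in[0,1].
\end{equation}
For type NC this follows from $s^Tg^k\le0$ and Lemma~\ref{lem:cg}(ii). For type SOL we have $d^Tg^k<0$, so $ts=\theta d$ with $\theta\in[0,1]$. By Lemma~\ref{lem:cg}(i), the left side of \eqref{model} then equals
\[
-(\theta-\theta^2/2)\,d^T(H+2\lambda I)d-\lambda\theta^2\|d\|^2\le-\lambda\|ts\|^2.
\]

As long as the segment $[x^k,x^k+ts]$ lies in $\mathcal C$, Taylor's formula and \eqref{model} give
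\begin{equation}\label{along}
f(x^k+ts)\le f(x^k)+\|e\|\|ts\|-\tfrac12\lambda\|ts\|^2+\tfrac12H_\nu\|ts\|^{2+\nu}\le f(x^k)+\|e\|\|ts\|-\tfrac14\lambda\|ts\|^2.
\end{equation}
The right side is at most $f(x^k)+\|e\|^2/\lambda$. This is at most $f(x^0)$, because $e=0$ if $k=0$, while $\|e\|^2/\lambda\le\lambda\rho^2/64$ and $f(x^k)\le f(x^0)-\lambda\rho^2/8$ if $k\ge1$. Thus the segment stays in the closed set $\scL$ as long as it stays in the open set $\mathcal C\supseteq\scL$. It follows that $[x^k,x^k+s]\subseteq\scL$.

If the algorithm does not stop, then $\|s\|=\rho$, and \eqref{along} with $t=1$ gives a decrease of at least $\lambda\rho^2/8$. If it stops, then $s=d$, and Lemma~\ref{lem:cg}(i) yields
\[
\|\nabla f(x^k+d)\|\le H_\nu\rho^{1+\nu}+\|e\|+\|(H+2\lambda I)d+g^k\|+2\lambda\rho\le\big(\tfrac18+\tfrac1{32}+\tfrac1{16}+\tfrac12\big)\epsilon<\epsilon.\qedhere
\]
\end{proof}

It remains to control the quadrature error.

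\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $K\ge\Lambda\ge1$, we have $\overline K\le257K$. If $K/G\le D/r$, then $\overline K\le PG$, so at most $G$ gradients are evaluated. Otherwise only $\nabla f(x^0)$ is evaluated.

Suppose that $x^0,\ldots,x^k\in\scL$. By convexity, all segments used so far lie in $\mathcal C$. A step has $q$ cells. A renewal from $x^0$ occurs only if $\Lambda=D/r$, and it has at most $8qD/r+1\le9q\Lambda$ cells. Hence $g^k-\nabla f(x^k)$ is a sum of at most $(P-1)q+9q\Lambda\le266q\Lambda$ cell errors of the form
\[
\nabla^2f(x+\xi v)v-\int_0^1\nabla^2f(x+tv)v\,dt,\qquad\|v\|\le\rho/q.
\]
Each has norm at most $H_\nu(\rho/q)^{1+\nu}\le\epsilon/(8q^{1+\nu})$. In the deterministic case the sum therefore has norm at most $266\Lambda\epsilon/(8q^\nu)\le\epsilon/32$.

In the randomized case, fix $k$ and list the cell errors contributing to $g^k$ in the order in which they are drawn. Use zeros once the algorithm has stopped or an iterate has left $\scL$, and pad the list with zeros to length $\lfloor266q\Lambda\rfloor$. Each cell is determined before its variable $\xi$ is drawn, so the list is a martingale difference sequence. By Lemma~\ref{lem:pinelis}, its sum has norm larger than $\epsilon/32$ with probability at most
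\[
2\exp\big(-q^{1+2\nu}/(8512\Lambda)\big)\le\delta/\overline K.
\]
With probability at least $1-\delta$ this happens for no $k<\overline K$, and we work on that event.

In both cases, Lemma~\ref{lem:step} and induction show that $f(x^k)\le f(x^0)-k\epsilon r/256$ for every iterate. This forces $k\le256K<\overline K$, so the algorithm outputs an $\epsilon$-FOSP. The total number of cells is at most $\overline Kq+(\overline K/P)\,9q\Lambda\le2\overline Kq$. The cost of capped CG follows from Lemma~\ref{lem:cg}, since $\|\nabla^2f(x^k)\|\le U_H$ and $\lambda=2(H_\nu\epsilon^\nu)^{1/(1+\nu)}$.
\end{proof}

\subsection{Proof of the main results in Section~\ref{sec:lower}}\label{sub:lower}
The hard function contains $T$ components, which we call \emph{locks} and which must be opened in order. To open a lock, a method has to learn a direction that enters the function linearly. One gradient call reveals this direction, whereas order $M$ curvature calls are needed to assemble it. The locks sit at the leaves of a binary tree, whose switches let only a few coordinates be pushed away from the origin at any point. This allows us to confine the level set by a radial wall without creating stationary points.

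In this subsection $C$ denotes absolute constants, which may change from line to line. In particular, they do not depend on $\nu$, $M$, $T$ or the dimension. We use the product rule $[XY]_\nu\le\|X\|_\infty[Y]_\nu+[X]_\nu\|Y\|_\infty$ and the interpolation inequality
\begin{equation}\label{interp}
\|X\|_\infty\le a,\quad[X]_1\le a/h\qquad\Longrightarrow\qquad[X]_\nu\le2a/h^\nu.
\end{equation}

Fix $S\in C^\infty(\bR)$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. For $a\le a'$ and $\kappa>0$, define
\[
p(t)=\int_{-\infty}^tS(\xi-1)\,d\xi,\qquad\pi_{a,a',\kappa}(t)=\int_{-\infty}^tS\Big(1+\frac{\xi-a}\kappa\Big)S\Big(1+\frac{a'-\xi}\kappa\Big)d\xi.
\]
Then $(t-2)_+\le p(t)\le(t-1)_+$, and $p'=1$ on $[2,\infty)$. The ramp $\pi_{a,a',\kappa}$ takes values in $[0,a'-a+2\kappa]$. Its slope lies in $[0,1]$, equals $1$ on $[a,a']$, and vanishes outside $(a-\kappa,a'+\kappa)$. Its second and third derivatives are bounded by $C/\kappa$ and $C/\kappa^2$. We also put $\varphi=\pi_{-2,2,1}-\pi_{-2,2,1}(0)$, so that $|\varphi|\le3$ and $\varphi(t)=t$ for $|t|\le2$.

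\paragraph{One lock.}
Let $M\ge4$ be a power of two, and set
\[
h=M^{-1/(1+\beta)},\qquad\ell=Mh=h^{-\beta}\ge1.
\]
For $1\le j\le M$, the function $\sigma_j(z)=S((z-6)/h-j+1)$ rises from $0$ to $1$ on the cell $I_j=[6+(j-1)h,6+jh]$. A lock has a \emph{position} $z\in\bR$ and a \emph{key} $y\in\bR^{M'}$, which are coupled by a function $E$.
\begin{itemize}
\item In the randomized case, $(M',\tau)=(M,h)$ and
\[
E(z,y)=\frac{h^{2+\nu}}6\sum_{j=1}^M\sigma_j(z)\,\varphi(y_j/h).
\]
\item In the deterministic case, $(M',\tau)=(1,1)$. The lock comes with a set $J\subseteq\{1,\ldots,M\}$ satisfying $|J|\ge M/2$, and
\[
E(z,y)=\frac12\int_{z-\varphi(y)}^{z+\varphi(y)}\psi(\xi)\,d\xi,\qquad\psi=\frac1M\sum_{j\in J}\sigma_j.
\]
\end{itemize}
In both cases $\tau\le1$, $M'\tau^{2+2\nu}=1$, and $E(z,y)=0$ whenever $z\le3$ or $y=0$. Define
\begin{align*}
b(z,y)&=2p(z)+p(-z)+\tau^{2+\nu}\sum_{j=1}^{M'}p(-y_j/\tau)-E(z,y),\\
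\Gamma_0(z,y)&=S\Big(\frac4{M'}\sum_{j=1}^{M'}S(y_j/\tau-1)-2\Big).
\end{align*}
The function $\Gamma_0$ depends only on $y$, and we regard the lock as open when $\Gamma_0=1$.

\begin{lemma}\label{lem:lock}
The following statements hold in both cases.
\begin{enumerate}[{\rm (i)}]
\item $\nabla b$ is bounded, and $[\nabla^2b]_\nu$, $\|\nabla\Gamma_0\|_\infty$, $\|\nabla^2\Gamma_0\|_\infty$ and $[\nabla^2\Gamma_0]_\nu$ are at most $C$.
\item $b\ge0$, $\nabla_yb\le0$ componentwise, $\partial_zb\le3$, and $\partial_zb=-1$ for $z\le-2$.
\item $z\,\partial_zb+y^T\nabla_yb\ge0$.
\item If $z\ge\ell+9$ and $\Gamma_0(z,y)<1$, then $\|\nabla_yb(z,y)\|\ge1/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Boundedness of $\nabla b$ is immediate from the formulas. In the randomized case, $E$ is separable in $y$, and at each $z$ at most one $\sigma_j$ has a nonzero derivative of positive order. Hence $\|\nabla^2E\|_\infty\le Ch^\nu$ and $\|\nabla^3E\|_\infty\le Ch^{\nu-1}$, and \eqref{interp} gives $[\nabla^2E]_\nu\le C$. In the deterministic case, $0\le\psi\le1$, $|\psi'|\le2/(Mh)=2h^\nu$ and $|\psi''|\le Ch^{\nu-1}$, so $[\psi']_\nu\le C$. The entries of $\nabla^2E$ are fixed polynomials in $\psi(z\pm\varphi(y))$, $\psi'(z\pm\varphi(y))$, $\varphi'(y)$ and $\varphi''(y)$, so the product rule gives $[\nabla^2E]_\nu\le C$ again. The other terms of $b$ are separable and are covered by \eqref{interp}.

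The first three derivatives of $\frac1{M'}\sum_jS(y_j/\tau-1)$ have norms at most $2\tau^\nu$, $C\tau^{2\nu}$ and $C\tau^{2\nu-1}$, because $M'\tau^{2+2\nu}=1$. The bounds for $\Gamma_0$ follow from \eqref{interp} and the chain and product rules.

(ii) In both cases $\nabla_yE\ge0$ and $|\partial_zE|\le1$. Since $E=0$ for $z\le3$, we obtain $E\le(z-3)_+\le p(z)$. All four claims follow.

(iii) The terms involving $p$ contribute nonnegative amounts because $tp'(t)\ge0$. This settles the case $z\le3$. For $z>3$ we have $z(2p'(z)-\partial_zE)\ge z$, so it suffices to show that $y^T\nabla_yE\le z$. In the deterministic case, $0\le\partial_yE\le1$ and $\partial_yE=0$ for $|y|\ge3$, whence $y\,\partial_yE\le3$. In the randomized case, $y^T\nabla_yE\le\frac12h^{2+\nu}\sum_j\sigma_j(z)\le z$, since at most $z/h$ of the $\sigma_j(z)$ are nonzero.

(iv) As $\Gamma_0<1$, more than $M'/4$ indices satisfy $y_j<2\tau$. Consider such an index. If $y_j\ge-2\tau$, then $\partial_{y_j}E\ge\tau^{1+\nu}/6$, because all the step functions $\sigma_1,\ldots,\sigma_M$ equal $1$ on $[z-3,z+3]$. If $y_j<-2\tau$, then $p'(-y_j/\tau)=1$. Either way $\partial_{y_j}b\le-\tau^{1+\nu}/6$. Therefore $\|\nabla_yb\|\ge(M'/4)^{1/2}\tau^{1+\nu}/6=1/12$.
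\end{proof}

\paragraph{A tree of locks.}
Let $T=2^m$ with $m\ge1$. For $0\le k\le m$, set $\kappa_k=2^{k/3}$ and $D_k=(2^k\ell)^{1/(2+\nu)}$. For $0\le k<m$, set $\omega_k=\min\{k+1,m-k\}^2$ and $L_k=\omega_kD_k$. Then $1\le\kappa_k\le D_k\le L_k$. Using $D_k\le(2^k\ell)^{1/2}$ and $D_k\le2^{-(m-k)/3}D_m$, we find that
\begin{equation}\label{sums}
\sum_{k<m}2^{-k}L_k\le C\ell,\qquad\sum_{k<m}L_k^2\le CD_m^2,\qquad\sum_{k<m}\Big(\frac1{\omega_k}+\frac1{\kappa_k}\Big)\le C.
\end{equation}

We define spaces $X_k$, functions $A_k,\Gamma_k$ on $X_k$, and numbers $\Delta_k$ by recursion. Let $X_0=\bR\times\bR^{M'}$, let $\Gamma_0$ be as above, and put
\[
A_0(z,y)=4\pi_{-2,\ell+9,1}(z),\qquad\Delta_0=4(\ell+13).
\]
A point of $X_{k+1}=X_k\times\bR\times X_k\times\bR$ is written $w=(u,s,v,t)$. With $\kappa=\kappa_k$, $L=L_k$, $\alpha(s)=S(s/L-2)$ and $\gamma(s)=S(s/L-4)$, let
\begin{align*}
A_{k+1}(w)&=(1-\alpha(s))A_k(u)+\alpha(s)\Delta_k+\gamma(s)A_k(v)+Y_k(w),\\
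Y_k(w)&=\Gamma_k(u)\,\pi_{-2\kappa,2\kappa,\kappa}(s)+\pi_{2\kappa,5L,\kappa}(s)+\Gamma_k(v)\,\pi_{-2\kappa,2\kappa,\kappa}(t),\\
\Gamma_{k+1}(w)&=S(t/\kappa-1),\qquad\Delta_{k+1}=2\Delta_k+17L.
\end{align*}
As $s$ increases, it first switches off $A_k(u)$ and then switches on $A_k(v)$; in particular $(1-\alpha)\gamma=0$. We call the coordinates $s$ and $t$, at all levels, \emph{links}.

The coordinates of $X_m=\bR^{\bar n}$ are ordered as written. They consist of links and of $T$ locks $(z_i,y_i)$, numbered from left to right. The first coordinate is $z_1$, and the last one is a link.

\begin{lemma}\label{lem:tree}
The function $A=A_m$ has the following properties.
\begin{enumerate}[{\rm (i)}]
\item It is nondecreasing in each coordinate, and $0\le A\le\Delta_m\le CT\ell$. At any point at most one of the derivatives $\partial_{z_i}A$ is nonzero, and each is at most $4$.
\item Suppose that $\Gamma_m(w)<1$ and that all links and positions of $w$ are at least $-2$. Then $\partial_\xi A(w)\ge1$ for some link $\xi$, or $\partial_{z_i}A(w)=4$ for some $i$, or there is an $i$ with $z_i\ge\ell+9$ and $\Gamma_0(z_i,y_i)<1$.
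\item $w^T\nabla A(w)\le C(\ell+D_m)\|\nabla A(w)\|$ for all $w$.
\item $\nabla A$ is bounded, and $[\nabla^2A]_\nu\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $k$. Each $\Gamma_k$ has values in $[0,1]$, is nondecreasing in each coordinate, and does not depend on the positions. Thus $Y_k$ is nondecreasing and $0\le Y_k\le17L_k$, which gives $0\le A_{k+1}\le\Delta_{k+1}$. Monotonicity in $u,v,t$ is clear, and
\[
\partial_sA_{k+1}=\alpha'(s)(\Delta_k-A_k(u))+\gamma'(s)A_k(v)+\partial_sY_k\ge\partial_sY_k\ge0.
\]
The claim on positions follows from $(1-\alpha)\gamma=0$. Finally, the first sum in \eqref{sums} gives
\begin{equation}\label{Deltak}
\Delta_k\le C2^k\ell=CD_k^{2+\nu}.
\end{equation}

(ii) The corresponding claim for $(A_0,\Gamma_0)$ is clear. Assume it for $k$, and let $\Gamma_{k+1}(w)<1$, so that $-2\le t<2\kappa$. There are three cases.

Case 1) $-2\le s\le2\kappa$. If $\Gamma_k(u)=1$, then $\partial_sA_{k+1}\ge1$. Otherwise the induction hypothesis applies to $u$. Its conclusion carries over, since $\alpha(s)=0$ implies $\nabla_uA_{k+1}(w)\ge\nabla A_k(u)$ componentwise, with equality in the positions.

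Case 2) $2\kappa\le s\le5L$. The middle term of $Y_k$ gives $\partial_sA_{k+1}\ge1$.

Case 3) $s\ge5L$. Here $\gamma(s)=1$, and the argument of Case 1 applies with $(v,t)$ in place of $(u,s)$.

(iii) For a smooth function $\Phi$, define
\[
\rad(\Phi)^2=\sup_w\sum_{a:\ \partial_a\Phi(w)\ne0}w_a^2.
\]
By the Cauchy--Schwarz inequality, it suffices to bound $\rad(A)$. We have $\rad(A_0)\le\ell+10$. Also,
\[
\rad(\Gamma_0)\le2\tau\sqrt{M'}=2\tau^{-\nu}\le2\ell^{1/3}\le2D_0,
\]
where in the randomized case we used $\tau^{-\nu}=\ell^{\nu/(1+2\nu)}$. For $k\ge1$, $\rad(\Gamma_k)\le2\kappa_{k-1}\le2D_k$. Moreover, $\partial_sA_{k+1}\ne0$ only if $|s|\le6L_k$, and $\partial_tA_{k+1}\ne0$ only if $|t|\le3\kappa_k$. Since $(1-\alpha)\gamma=0$, at most one of $\nabla A_k(u)$ and $\nabla A_k(v)$ enters $\nabla A_{k+1}(w)$. Therefore
\[
\rad(A_{k+1})^2\le\rad(A_k)^2+2\rad(\Gamma_k)^2+36L_k^2+9\kappa_k^2\le\rad(A_k)^2+53L_k^2,
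\]
and the second sum in \eqref{sums} proves the claim.

(iv) Write $\varepsilon_k=1/\omega_k+1/\kappa_k$. The quantities $\|\nabla A_0\|_\infty$, $\|\nabla^2A_0\|_\infty$ and $[\nabla^2A_0]_\nu$ are at most $C$. By Lemma~\ref{lem:lock}(i) for $k=0$, and directly for $k\ge1$, we have $\|\nabla\Gamma_k\|_\infty\le C/\kappa_k$ and $\|\nabla^2\Gamma_k\|_\infty+[\nabla^2\Gamma_k]_\nu\le C/\kappa_k^2$. The product rule then gives
\[
\|\nabla Y_k\|_\infty\le C,\qquad\|\nabla^2Y_k\|_\infty+[\nabla^2Y_k]_\nu\le C/\kappa_k.
\]
In view of \eqref{Deltak},
\[
\|\nabla A_{k+1}\|_\infty\le\|\nabla A_k\|_\infty+C\Delta_k/L_k+C\le\|\nabla A_k\|_\infty+CD_k^{1+\nu}.
\]
The numbers $D_k^{1+\nu}$ grow geometrically with ratio at least $\sqrt2$, so $\|\nabla A_k\|_\infty\le CD_k^{1+\nu}$.

Next, $\nabla^2A_{k+1}=Z_1+Z_2+\nabla^2Y_k$. Here $Z_1$ is block diagonal with blocks $(1-\alpha)\nabla^2A_k(u)$, $0$, $\gamma\nabla^2A_k(v)$, $0$. The matrix $Z_2$ is supported on the row and column of $s$, with entries
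\[
-\alpha'\nabla A_k(u),\qquad\alpha''(\Delta_k-A_k(u))+\gamma''A_k(v),\qquad\gamma'\nabla A_k(v).
\]
It follows that $\|\nabla^2A_{k+1}\|_\infty\le\|\nabla^2A_k\|_\infty+C\varepsilon_kD_k^\nu$. By the third sum in \eqref{sums}, both $\|\nabla^2A_k\|_\infty$ and $\|\nabla^2A_{k+1}\|_\infty$ are at most $CD_k^\nu$.

Now take two points of $X_{k+1}$ at distance $\theta$. If $\theta\ge D_k$, the Hessians of $A_{k+1}$ at these points differ by at most $CD_k^\nu\le C\theta^\nu$. If $\theta\le D_k$, the values of $Z_1+Z_2$ differ by at most
\[
[\nabla^2A_k]_\nu\theta^\nu+C\theta\Big(\frac{\|\nabla^2A_k\|_\infty}{L_k}+\frac{\|\nabla A_k\|_\infty}{L_k^2}+\frac{\Delta_k}{L_k^3}\Big)\le\Big([\nabla^2A_k]_\nu+\frac C{\omega_k}\Big)\theta^\nu.
\]
The coefficient of $[\nabla^2A_k]_\nu$ is one because the norm of a block diagonal matrix is the largest norm of its blocks. Hence $[\nabla^2A_{k+1}]_\nu\le\max\{C,[\nabla^2A_k]_\nu+C\varepsilon_k\}$, and \eqref{sums} completes the proof.
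\end{proof}

\paragraph{The hard function.}
Let $b_i$ and $E_i$ be the functions $b$ and $E$ of the $i$th lock. In the deterministic case they involve a set $J_i$, which will be chosen later. Put
\[
B(w)=\sum_{i=1}^Tb_i(z_i,y_i)+\sum_{\text{links }\xi}p(-\xi),\qquad F=B-A.
\]

\begin{lemma}\label{lem:F}
We have $F\ge-\Delta_m$, $F(0)\le0$, $\nabla^2F(0)=0$, $\|\nabla F\|_\infty<\infty$ and $[\nabla^2F]_\nu\le C$. Moreover, there is a number $R=C(\ell+D_m)\ge1$ with $R^{2+\nu}>2\Delta_m$ such that every $w$ with last coordinate at most $1$ satisfies
\begin{equation}\label{Fgrad}
\|\nabla F(w)\|\ge1/12,\qquad w^T\nabla F(w)\ge-(R/4)\|\nabla F(w)\|.
\end{equation}
\end{lemma}

\begin{proof}
Near the origin, $B=0$ and $A=A_0(z_1,y_1)$ is affine. Since $\nabla^2B$ is block diagonal, the first sentence follows from Lemmas~\ref{lem:lock} and~\ref{lem:tree}.

Let the last coordinate of $w$ be at most $1$, so that $\Gamma_m(w)=0$. In each link or key coordinate $a$ we have $\partial_aB\le0\le\partial_aA$, and hence
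\begin{equation}\label{nocancel}
|\partial_aF|=|\partial_aA|+|\partial_aB|.
\end{equation}
If some link or position is less than $-2$, the corresponding derivative of $F$ is at most $-1$. Otherwise one of the three alternatives of Lemma~\ref{lem:tree}(ii) holds. They give, respectively, $\partial_\xi F\le-1$, $\partial_{z_i}F\le3-4$, and, by Lemma~\ref{lem:lock}(iv) and \eqref{nocancel}, $\|\nabla_{y_i}F\|\ge1/12$. This proves the first inequality in \eqref{Fgrad}.

By \eqref{nocancel} and Lemma~\ref{lem:tree}(i), we now have $\|\nabla A\|\le\|\nabla F\|+4\le49\|\nabla F\|$ at $w$. Also, $w^T\nabla B\ge0$ by Lemma~\ref{lem:lock}(iii). Thus Lemma~\ref{lem:tree}(iii) gives the second inequality once the constant in $R$ is large enough. By \eqref{Deltak}, a large constant also ensures $R^{2+\nu}>2\Delta_m$.
\end{proof}

Let $\Xi$ be an upper bound on $|F(0)|$ and $\|\nabla F\|_\infty$ that is valid for all of the finitely many choices of the sets $J_i$, and let $R'=(11\Xi+4)R$. For any matrix $Q\in\bR^{n\times\bar n}$, define
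\begin{equation}\label{fQ}
\vartheta(x)=1+p\Big(\frac{\|x\|}{R'}\Big),\qquad w(x)=\frac{Q^Tx}{\vartheta(x)},\qquad f_Q(x)=\vartheta(x)F(w(x))+R^{2+\nu}\int_0^{\|x\|/R}p(\xi)\,d\xi.
\end{equation}
The function $f_Q$ is smooth, and its last term is the wall. We have $\vartheta(x)=1$ for $\|x\|\le R'$, and
\begin{equation}\label{theta}
\|x\|/(2R')\le\vartheta(x)\le\max\{1,\|x\|/R'\}\qquad\text{for all }x.
\end{equation}
Division by $\vartheta$ limits the effect of distant calls, like the soft projection in \cite{CDHS}. The multiplication by $\vartheta$ turns a linear term of $F$ into a linear term of $f_Q$, so that it remains invisible to the Hessian. We call $Q$ \emph{admissible} if $\|v\|/2\le\|Qv\|\le2\|v\|$ for all $v\in\bR^{\bar n}$.

\begin{lemma}\label{lem:embed}
The following statements hold for admissible $Q$.
\begin{enumerate}[{\rm (i)}]
\item The set $\{x:f_Q(x)\le f_Q(0)\}$ lies in the open ball of radius $4R$, and $[\nabla^2f_Q]_\nu\le C$ on this ball. Moreover, $\nabla^2f_Q(0)=0$ and $f_Q(0)-\inf f_Q\le CT\ell$.
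\item If the last coordinate of $w(x)$ is at most $1$, then $\|\nabla f_Q(x)\|>1/30$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta=\|x\|/R\ge4$. Then $\vartheta(x)\le\theta$ and $(\theta-2)^2\ge\theta$, so
\[
f_Q(x)\ge-\theta\Delta_m+R^{2+\nu}(\theta-2)^2/2\ge\theta(R^{2+\nu}/2-\Delta_m)>0\ge f_Q(0).
\]
On the ball of radius $4R$ we have $\vartheta=1$, and the second and third derivatives of the wall are bounded by $CR^\nu$ and $CR^{\nu-1}$. The remaining claims follow from \eqref{interp} and Lemmas~\ref{lem:tree}(i) and~\ref{lem:F}.

(ii) Write $w=w(x)$ and $v=\nabla F(w)$. The gradient of the first term of $f_Q$ is
\[
Qv+(F(w)-w^Tv)\nabla\vartheta(x).
\]
Since $\|w\|\le4R'$ and $\|\nabla\vartheta\|\le1/R'$, its norm is at most $2\Xi+(\Xi+8\Xi R')/R'\le11\Xi$. If $\|x\|\ge R'$, the gradient of the wall has norm at least $R'/R-2=11\Xi+2$, and the claim follows.

If $\|x\|<R'$, then $\nabla f_Q(x)=Qv+\mu x$ for some $\mu\ge0$, where $\mu=0$ unless $\|x\|\ge R$. Using $x^TQv=w^Tv$ and \eqref{Fgrad}, we obtain
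\[
\|\nabla f_Q(x)\|^2\ge\tfrac14\|v\|^2-\tfrac12\mu R\|v\|+\mu^2R^2\ge\tfrac3{16}\|v\|^2\ge\tfrac1{768}>\tfrac1{900}.\qedhere
\]
\end{proof}

\paragraph{What the calls reveal.}
A \emph{state} is a pair $(i,V)$ with $1\le i\le T$, $V\subseteq\{1,\ldots,M'\}$ and $|V|\le M'/2$. In the deterministic case $V$ is necessarily empty. In state $(i,V)$, the \emph{hidden} coordinates are the entries of $y_i$ with index outside $V$, together with all coordinates after $y_i$. The last coordinate is hidden in every state. We use the same term for the corresponding columns of $Q$. We write $\bar w$ and $\bar Q$ for the results of replacing the hidden coordinates and columns by zero.

\begin{lemma}\label{lem:local}
Fix a state $(i,V)$. Suppose that all hidden coordinates of $w(x)$ are less than $\tau$ in absolute value, and let $(z_i,y_i)$ be the $i$th lock of $w(x)$.
\begin{enumerate}[{\rm (i)}]
\item If $z_i<3$, then $f_Q=f_{\bar Q}$ in a neighborhood of $x$.
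\item In the randomized case, if $z_i\notin I_j$ for all $j\notin V$, then $\nabla^2f_Q(x)=\nabla^2f_{\bar Q}(x)$.
\item In the deterministic case, $f_{\bar Q}$ does not depend on $J_i,\ldots,J_T$. If $y_i=0$ and $z_i\notin I_j$ for all $j\in J_i$, then $f_Q$ and $f_{\bar Q}$ have the same value and Hessian at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the open set of all $w$ whose hidden coordinates are less than $\tau$ in absolute value. We claim that on this set, for the copy of $X_k$ that contains lock $i$, the function $\Gamma_k$ vanishes and $A_k$ is independent of the hidden coordinates. For $k=0$ this holds because $|V|\le M'/2$ and $A_0$ depends only on the position.

For the inductive step, $t$ is hidden and $\tau\le\kappa_k$, so $\Gamma_{k+1}=0$. If lock $i$ lies in $u$, then $s$ and all of $v$ are hidden. In that case $\Gamma_k(u)$, $\Gamma_k(v)$, $\alpha(s)$, $\gamma(s)$ and $Y_k$ vanish, and $A_{k+1}=A_k(u)$. If lock $i$ lies in $v$, then $u$ and $s$ are not hidden and $\Gamma_k(v)=0$. Hidden coordinates can then enter only through $A_k(v)$. This proves the claim.

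On the same set, $b_{i'}=0$ for $i'>i$, and every term of $B$ in which $p$ acts on a hidden coordinate vanishes. Hence $F(\bar w)-F(w)=\widehat E(w)$, where $\widehat E(w)=E_i(z_i,y_i)-E_i(z_i,\bar y_i)$. Consequently,
\begin{equation}\label{diff}
f_{\bar Q}(x')-f_Q(x')=\vartheta(x')\,\widehat E\big(Q^Tx'/\vartheta(x')\big)\qquad\text{for all $x'$ near }x.
\end{equation}

In (i), $\widehat E$ vanishes near $w(x)$. In (ii), $\widehat E(w)=\frac16h^{1+\nu}\sum_{j\notin V}\sigma_j(z_i)y_{ij}$, and the coefficients $\sigma_j(z_i)$ are constant near $w(x)$. In (iii), $\widehat E(w)=\psi(z_i)y_i$ near $w(x)$, and $\psi(z_i)$ is constant there. So in (ii) and (iii), $\widehat E$ coincides near $w(x)$ with a linear form. The factors $\vartheta$ in \eqref{diff} then cancel, and $f_{\bar Q}-f_Q$ is linear near $x$. In (iii) it also vanishes at $x$. The first assertion of (iii) follows from $E(z,0)=0$.
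\end{proof}

The next lemma shows that each lock costs one gradient call or $M/4$ curvature calls.

\begin{lemma}\label{lem:game}
Let $G+4N/M<T$, and let $n$ be sufficiently large. Consider any procedure that makes at most $G$ gradient calls and $N$ curvature calls and then outputs a point $\hat x\in\bR^n$.
\begin{enumerate}[{\rm (i)}]
\item In the deterministic case, there are sets $J_1,\ldots,J_T$ and an admissible $Q$ such that the run on $f_Q$ gives $\|\nabla f_Q(\hat x)\|>1/30$.
\item In the randomized case, there is an admissible $Q$ such that the run on $f_Q$ gives $\|\nabla f_Q(\hat x)\|>1/30$ with probability at least $9/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We run the procedure against a simulated oracle that works in stages. Stage $i$ begins in state $(i,\emptyset)$. It ends when its $(M/4)$th curvature call has been answered, or as soon as a gradient call is posed. In the latter event we first pass to state $(i+1,\emptyset)$ and then answer with $\nabla f_{\bar Q}(x)$. At most $G+4N/M<T$ stages can end, so the stage number never exceeds $T$.

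(i) Let $n\ge\bar n+G+N+1$. We choose each column of $Q$ only when it ceases to be hidden. We take it to be a unit vector orthogonal to the earlier columns and to all points posed so far, including that of a pending gradient call. A curvature call at $x$ is answered with $f_{\bar Q}(x)$ and $\nabla^2f_{\bar Q}(x)$.

When stage $i$ ends, we let $J_i$ consist of those $j$ for which $I_j$ contains the position $z_i$ of no curvature call of that stage. A position lies in at most two cells, so $|J_i|\ge M/2$. By Lemma~\ref{lem:local}(iii), each answer depends only on data that have already been chosen. When the procedure stops, we define the remaining sets by the same rule, and we choose the remaining columns as before and also orthogonal to $\hat x$.

The matrix $Q$ has orthonormal columns. Each point $x$ chosen by the procedure is orthogonal to all columns that were hidden when $x$ was chosen. By Lemma~\ref{lem:local}(iii), the answers to curvature calls are therefore correct for $f_Q$. At a gradient call that ends stage $i$ we have $z_{i+1}=0$, so its answer is correct by Lemma~\ref{lem:local}(i) in state $(i+1,\emptyset)$. The simulated run is thus the run on $f_Q$. The last coordinate of $w(\hat x)$ is zero, and Lemma~\ref{lem:embed}(ii) applies.

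(ii) Draw the columns $Q_a$ independently from $\mathcal N(0,I/n)$, independently of the seed. At a curvature call at $x$ in stage $i$, we first add to $V$ the indices of the cells that contain the position $z_i$ of $w(x)$. This keeps $|V|\le M/2$. We then answer with $f_Q(x)$ and $\nabla^2f_{\bar Q}(x)$. Note that $f_Q(x)$ depends on $Q$ only through $Q^Tx$.

Let $\mathcal E$ be the event that $Q$ is admissible and that
\begin{equation}\label{small}
|Q_a^Tx|\le\tau\|x\|/(4R')
\end{equation}
for each point $x$ that is called or output and each column $Q_a$ that is hidden when $x$ is chosen. On $\mathcal E$, \eqref{theta} shows that the corresponding coordinates of $w(x)$ are at most $\tau/2$ in absolute value. By Lemma~\ref{lem:local}(i) and (ii), all simulated answers are then correct for $f_Q$. By Lemma~\ref{lem:embed}(ii), $\|\nabla f_Q(\hat x)\|>1/30$.

To estimate the probability of $\mathcal E$, fix $a$ and condition on the seed and all other columns. Let $x_1,x_2,\ldots$ be the points chosen while $Q_a$ is hidden. There are at most $N':=G+N+1$ of them. Both the existence and the value of $x_k$ are determined by $Q_a^Tx_1,\ldots,Q_a^Tx_{k-1}$.

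For $n\ge N'$, apply the Gram--Schmidt process to these points, inserting a new orthogonal unit vector by a fixed rule whenever $x_k$ is dependent on the earlier vectors or does not exist. This gives orthonormal vectors $e_1,\ldots,e_{N'}$ with $x_k\in\mathrm{span}\{e_1,\ldots,e_k\}$, where $e_k$ is determined by $Q_a^Te_1,\ldots,Q_a^Te_{k-1}$. By rotational invariance and induction, the variables $Q_a^Te_k$ are independent $\mathcal N(0,1/n)$. Since $|Q_a^Tx_k|^2\le\|x_k\|^2\sum_j(Q_a^Te_j)^2$, Markov's inequality and a union bound over $a$ show that \eqref{small} fails somewhere with probability at most
\[
16\,\bar nN'R'^2/(n\tau^2).
\]
In addition, $Q^TQ\to I$ in probability as $n\to\infty$. Thus $\mathcal E$ has probability at least $9/10$ for all $n$ beyond a threshold that does not depend on the procedure. By Fubini's theorem, some fixed $Q$, necessarily admissible, has this property with respect to the seed alone.
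\end{proof}

Theorem~\ref{thm:lower} now follows by scaling.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1\ge1$ be an absolute constant that bounds the constants in Lemma~\ref{lem:embed}(i) and satisfies $4R\le C_1(\ell+(T\ell)^{1/(2+\nu)})$. For admissible $Q$, set
\[
\bar r=30C_1r,\qquad f(x)=30\,\epsilon\,\bar r\,f_Q(x/\bar r),\qquad\mathcal C=\{x:\|x\|<4R\bar r\}.
\]
Calls to $f$ and to $f_Q$ are equivalent, and $x$ is an $\epsilon$-FOSP of $f$ if and only if $\|\nabla f_Q(x/\bar r)\|\le1/30$. Let $c_1=(60C_1^2)^{-3}$. We claim that $f$ satisfies Assumption~\ref{asp} whenever
\begin{equation}\label{fit}
T\ell\le c_1K,\qquad\ell\le c_1D/r.
\end{equation}
Indeed, its level set lies in $\mathcal C$, and the H\"older modulus of $\nabla^2f$ on $\mathcal C$ is at most $30C_1\epsilon/\bar r^{1+\nu}\le H_\nu$. Its initial gap is at most $900C_1^2\epsilon rT\ell\le\Delta$. By \eqref{regime} we have $K\le(D/r)^{2+\nu}$, so the radius of $\mathcal C$ is at most $30C_1^2(c_1+c_1^{1/3})D\le D$. Finally, $\nabla^2f(0)=0$ gives $\|\nabla^2f\|\le H_\nu D^\nu\le U_H$ on $\mathcal C$.

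Put $c=c_1/32$ and $\bar\ell=c_1\Lambda/4$. Then $\bar\ell\ge8$, since $c\Lambda\ge1$. Let $T$ be the largest power of two not exceeding $4K/\Lambda$, so that $T>2K/\Lambda\ge2G$. With this $T$, \eqref{fit} holds whenever $\ell\le\bar\ell$.

If $\beta=0$, then $\ell=1$ for every $M$, and we take a power of two $M\ge\max\{4,8N\}$. If $\beta>0$, let $M$ be the largest power of two not exceeding $\bar\ell^{\,1+1/\beta}$. Then $M\ge4$, $\ell=M^{\beta/(1+\beta)}\le\bar\ell$, and
\[
\frac{TM}8\ge\frac{K\bar\ell^{\,1+1/\beta}}{8\Lambda}=cK\bar\ell^{\,1/\beta}\ge cK(c\Lambda)^{1/\beta}\ge N.
\]
In both cases $G+4N/M<T$. By Lemma~\ref{lem:game}, no $(G,N)$-method exists when $n$ is sufficiently large.
\end{proof}

We finish by combining the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $\zeta=\epsilon^{-1/(2+2\nu)}$. For fixed problem constants,
\[
D/r=\Theta(\zeta^2),\qquad N_\epsilon=\Theta(K\zeta^\nu),\qquad G_\epsilon=\Theta(K\zeta^{-\beta\nu}).
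\]
By Theorem~\ref{thm:upper}, Algorithm~\ref{alg} uses $\tO(N_\epsilon)$ Hessian-vector products if $\beta>0$ and $1\le\Lambda=\cO(\zeta^{\beta\nu})$.

(i) For $G=1$ and small $\epsilon$ we have $1\le\Lambda\le D/r=\cO(\zeta^2)$. This is $\cO(\zeta^{\beta\nu})$ when $\beta\nu\ge2$.

(ii) For $\beta>0$, the upper bound follows by taking $G=\lfloor K\zeta^{-\beta\nu}\rfloor$. For $\beta=0$ we have $G_\epsilon=\Theta(K)$, so we may set $g^k=\nabla f(x^k)$ in every iteration and apply Lemmas~\ref{lem:step} and~\ref{lem:cg}.

For the converse we may assume that $G\ge1$. First replace $H_\nu$ by $\min\{H_\nu,U_H/D^\nu\}$, and then replace $\Delta$ by $\min\{\Delta,H_\nu D^{2+\nu}\}$. This shrinks the function class, enforces \eqref{regime}, and changes $r$ and $K$ only by constant factors. If a $(G,N)$-method exists in every dimension, Theorem~\ref{thm:lower} gives
\[
\min\{K/G,D/r\}=\cO\big((1+N/K)^\beta\big)=\tO(\zeta^{\beta\nu}).
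\]
Since $\beta\nu<2$, the minimum cannot equal $D/r$ when $\epsilon$ is small. Hence $G=\widetilde\Omega(K\zeta^{-\beta\nu})=\widetilde\Omega(G_\epsilon)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.

\bibitem{ACDFSS} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In {\em Conference on Learning Theory}, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184:71--120, 2020.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and P.~L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.

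\bibitem{CBS} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In {\em Algorithmic Learning Theory}, 2023.

\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In {\em International Conference on Machine Learning}, 2023.

\bibitem{DCJ} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In {\em International Conference on Machine Learning}, 2023.

\bibitem{GN} G.~N. Grapiglia and Y.~Nesterov. Regularized Newton methods for minimizing functions with H\"older continuous Hessians. {\em SIAM J. Optim.}, 27:478--506, 2017.

\bibitem{HHL} C.~He, H.~Huang, and Z.~Lu. Newton-CG methods for nonconvex unconstrained optimization with H\"older continuous Hessian. arXiv:2311.13094.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

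\bibitem{Novak} E.~Novak. {\em Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{RNW} C.~W. Royer, M.~O'Neill, and S.~J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. {\em Math. Program.}, 180:451--488, 2020.

\bibitem{SB} Y.~Sun and C.~Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. {\em Duke Math. J.}, 1:514--517, 1935.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em Advances in Neural Information Processing Systems}, 2016.

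\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.

\bibitem{ZZH} Z.~Zeng, J.~Zhang, and C.~He. Adaptive Newton-CG methods with global and local analysis for unconstrained optimization with H\"older continuous Hessian. arXiv:2604.02763.

\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

\bibitem{ZS} H.~Zhou and T.~Suzuki. On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension. arXiv:2610.16295.
\end{thebibliography}

\appendix
\section{Two results from the literature}\label{app}
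Section~\ref{sub:upper} relies on two known results. The first describes the capped CG method \cite[Algorithm~1]{RNW}. It is taken from \cite[Lemmas~1 and~3]{RNW}, in the form recorded in \cite[Appendix~A]{HHL}.

\begin{lemma}\label{lem:cg}
Let $H\in\bR^{n\times n}$ be symmetric, $g\ne0$ and $\lambda>0$. Applied to $(H+2\lambda I)d=-g$ with accuracy parameter $1/2$, capped CG uses $\tO(\min\{n,1+(\|H\|/\lambda)^{1/2}\})$ products with $H$ and returns $d\ne0$ of one of two types.
\begin{enumerate}[{\rm (i)}]
\item Type SOL: $-d^Tg=d^T(H+2\lambda I)d\ge\lambda\|d\|^2$ and $\|(H+2\lambda I)d+g\|\le\lambda\|d\|/4$.
\item Type NC: $d^THd\le-\lambda\|d\|^2$.
\end{enumerate}
\end{lemma}

The second is the Euclidean case of \cite[Theorem~3.5]{Pinelis}.

\begin{lemma}\label{lem:pinelis}
Let $Z_1,\ldots,Z_m$ be a martingale difference sequence in $\bR^n$ with $\|Z_j\|\le a$ almost surely. Then, for every $t>0$,
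\[
\mathbb P\big(\|Z_1+\cdots+Z_m\|\ge t\big)\le2\exp\big(-t^2/(2ma^2)\big).
\]
\end{lemma}

\end{document}
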